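# Worst-Case Order of Zames–Falb Multipliers for the Analysis of Source-Seeking Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of source-seeking vehicle networks can be certified by Zames–Falb multipliers, at a cost that grows with the multiplier order. We determine how large this order must be for linear time-invariant vehicles with identical decoupled axes and $n$ states per axis. If some multiplier satisfies the frequency-domain test with normalized margin $\varepsilon$, then one of order at most $(C/\varepsilon)^{n/4+10}$ satisfies it with margin $\varepsilon/2$. This bound does not depend on the time scales of the vehicle or on the convergence rate. Conversely, for $n\ge6$ and small $\varepsilon$, vehicles with lightly damped modes can require order $(c/\varepsilon)^{n/4-1}$, for every choice of multiplier poles. Exponential order can be necessary even for a slight improvement over the circle criterion. If the poles must be real, as in the customary parameterization, no bound in terms of $n$ and $\varepsilon$ exists, already for $n=6$ and a fixed small $\varepsilon$.

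**Index Terms:** robust control, cooperative control, Zames–Falb multipliers, lower bounds.

## I. Introduction

In a source-seeking network, each vehicle is driven by the gradient of a potential that combines an unknown field with a formation cost. Datar, Hespe and Werner [1] certify exponential convergence of such networks by a linear matrix inequality (LMI) whose size is independent of the number of vehicles. Its size does depend on the order $\nu$ of a Zames–Falb (ZF) multiplier with a repeated real pole $\lambda$. They use $\lambda=-1$ and $\nu\le5$, report better estimates at higher orders, and note that the selection of $\lambda$ is open.

Their estimates can thus be improved by raising the order or by moving the poles. We ask what order is needed to obtain what the whole ZF class can certify, when the poles are placed in the best possible way.

### A. Related Work and Contributions

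The multipliers of [2] were adapted to exponential rates in [3], [4] and [1]. The repeated-pole bases of [5], [6] approximate every multiplier as $\nu\to\infty$, but this density argument does not bound $\nu$ in terms of the plant order. The searches in [7], [8] leave the poles free and tie the multiplier order to the plant order.

Phase limitations and duality bounds [9]–[12] exclude all multipliers at once, so they do not distinguish between orders. In discrete time, the full test is exact when the dimension of the nonlinearity is unrestricted [13]. The test is not necessary for scalar nonlinearities [14]. These results also concern the whole class. We are not aware of an earlier worst-case order bound, in either direction, in terms of the plant order and the margin alone.

Several tools are borrowed. The lower bounds use a dual test function as in [9], and a Nikolskii inequality for shift-invariant spaces [15]. Long delays are used to reach extreme phases in [12]. The upper bound uses a rational Bernstein inequality [16], Ginibre's duplication argument [17] (see [18] for lattice Gaussians), Banaszczyk's truncation argument [19], and Maurey's sampling method [20]. The versions needed here are proved in the Appendix.

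For the vehicles of Assumption 1 below, the contributions are as follows.

1. Theorem 3 gives vehicles in the architecture of [1] that are certifiable up to an arbitrarily large condition number. Yet certifying condition number 3 takes an order exponential in $n$. With real poles, the required order is unbounded at $n=6$ and a fixed margin.
2. Theorem 4 replaces any multiplier of margin $\varepsilon$ by one of margin $\varepsilon/2$ and order at most $(C/\varepsilon)^{n/4+10}$.
3. Corollary 5 concludes that the worst-case exponent of $1/\varepsilon$ is $n/4$, up to an additive constant.

## II. Notation

The set $\mathcal S(m,L)$ consists of the $m$-strongly convex functions with $L$-Lipschitz gradient. The imaginary unit is $j$, and a bar denotes complex conjugation. Integrals without limits are over $\mathbb R$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

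## III. Problem Setup

A vehicle in [1] consists of a pre-filter $\ddot q=-k_d\dot q-k_pu$ and a tracking loop from $(q,\dot q)$ to the position $y$. If $T(s)$ is the transfer function from $q$ to $y$ along one axis, then the transfer function from $u$ to $y$ is

$$g(s)=-\frac{k_p\,T(s)}{s(s+k_d)}.\tag{1}$$

The vehicles are coupled by $u=\nabla f(y)$ with $f\in\mathcal S(m,L)$ and $0<m\le L$.

**Assumption 1.** The vehicle has transfer matrix $g(s)I$, where $g$ is real rational, strictly proper and of order at most $n$.

**Definition 1.** For a rate $\alpha\ge0$, a *multiplier* is a function

$$M(\omega)=H-\int h(t)e^{-\alpha|t|}e^{-j\omega t}dt,\qquad h\ge0,\quad \int h\le H,\quad H>0.\tag{2}$$

The multiplier and its kernel $h$ have *order* $\nu$ if $h(t)=C_\pm e^{A_\pm|t|}B_\pm$ for $\pm t>0$, with real Hurwitz matrices $A_\pm$ of size $\nu$. The *poles* are the eigenvalues of $A_\pm$. The multiplier is *causal* if $h(t)=0$ for $t<0$.

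The parameterization of [1] is the case in which $A_\pm$ is a Jordan block with real eigenvalue $\lambda$. The circle criterion is the case $h=0$.

**Definition 2.** With $g$ evaluated at $-\alpha+j\omega$, let

$$\Phi(\omega)=\frac{(1-Lg)\overline{(1-mg)}}{1+L^2|g|^2},\tag{3}$$

extended continuously at poles of $g$. Note that $|\Phi|\le2$. A multiplier has *margin* $\varepsilon$ if

$$\operatorname{Re}\,[M(\omega)\Phi(\omega)]\ge\varepsilon H\qquad\text{for all }\omega\in\mathbb R.\tag{4}$$

It *passes* if it has margin $0$. The normalization by $H$ follows [13].

**Remark 1.** Suppose that the LMI of [1, Section IV-C] holds at some rate $\alpha\ge0$, with storage matrix $\mathcal X\succ0$ and a kernel satisfying $h\ge0$ and $\int h\le H$. Then $H>0$, since otherwise the LMI forces $\mathcal X\mathcal B=0$. Drop the term $2\alpha\mathcal X$ and evaluate the LMI on sinusoids. This shows that the kernel $he^{-2\alpha|t|}$ passes at rate zero. Its order is unchanged, and real poles remain real. Lower bounds for passing at $\alpha=0$ therefore apply to that LMI at every rate.

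**Problem 1.** Find vehicles that admit a multiplier of margin $\varepsilon$, but for which no multiplier of low order passes.

**Problem 2.** Determine the least order $\nu_*(n,\varepsilon)$ with the following property. For every $g$ satisfying Assumption 1 and all $m,L,\alpha$, if some multiplier has margin $\varepsilon$, then one of order $\nu_*(n,\varepsilon)$ has margin $\varepsilon/2$.

Even finiteness of $\nu_*$ requires proof, because the vehicle may have arbitrarily light damping and widely separated time scales.

## IV. Analysis: Lower Bounds (Problem 1)

Throughout this section, $m=1$ and $\alpha=0$.

### A. A Vehicle with Flexible Modes

Let $J\ge2$, let $\omega_1,\dots,\omega_J\in[1,2]$ be linearly independent over $\mathbb Q$, and put $\sigma_k=(-1)^k$. For $a\in(0,1)$ and small $\eta>0$, define

$$g_\eta(s)=-\frac{\eta}{s(s+1)}-\sum_{k=1}^J\frac{2\sigma_k\eta\,\tilde\omega_k}{(s+a\eta)^2+\tilde\omega_k^2},\qquad\tilde\omega_k=\omega_k-2\sigma_k\eta.\tag{5}$$

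This vehicle has order $2J+2$. It has the form (1) with $k_p=\eta$, $k_d=1$ and a stable proper $T$ satisfying $T(0)=1$. To obtain the tracking model of [1] from a minimal realization $(A_T,B_T,C_T,D_T)$ of $T$, choose $B_p$ with $C_TB_p=D_T$ and set $B_q=B_T-A_TB_p$.

**Lemma 1.** Fix $\kappa\ge3$, $L_1\in[1,1+2a)$ and $\delta>2a/(1-a^2)$. For all sufficiently small $\eta$:

1. The loop closed by $u=y$ is stable, and a causal multiplier of finite order has margin $a^2/(3\kappa^3)$ for $L=\kappa$.
2. The multiplier $M=1$ has positive margin for $L=L_1$.
3. Every multiplier that passes for some $L\in[3,\kappa]$ satisfies

$$\operatorname{Re}M(\omega_k)\le\delta\,\sigma_k\operatorname{Im}M(\omega_k),\qquad k=1,\dots,J.\tag{6}$$

*Proof.* See Appendix B. ∎

**Remark 2.** Item 1 implies that all networks of these vehicles with $f\in\mathcal S(1,\kappa)$ converge exponentially. Indeed, the Kalman–Yakubovich–Popov lemma gives a symmetric strict solution $\mathcal X$ of the LMI of [1] at $\alpha=0$. For a causal multiplier, the supply rate vanishes when $u=y$, so stability of that loop gives $\mathcal X\succ0$. By continuity, the LMI also holds for small $\alpha>0$.

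### B. Phase Limitations at Finite Order

Condition (6) asks for phase lead and phase lag at alternate indices. The kernel must then put substantial mass on the rare times at which many of the oscillations $e^{j\omega_kt}$ are aligned. A kernel of low order cannot concentrate on so thin a set.

**Lemma 2.** The frequencies $\omega_k\in[1,2]$ can be chosen linearly independent over $\mathbb Q$ so as to obtain each of the following conclusions.

1. If $\delta\le1/150$, every multiplier of order $\nu$ satisfying (6) has $\nu\ge(150\delta)^{-J}/200$.
2. For any $\delta>0$, every such multiplier has $\nu\ge c_\delta e^{c_\delta J}$, where $c_\delta>0$ depends only on $\delta$.
3. Let $J=2$ and let $\delta$ be at most a suitable absolute constant. Take $\omega_1=1$ and $\omega_2=1+\zeta$, with $\zeta\in(0,1)$ irrational. Then every such multiplier with real poles has $\nu\ge c\,\zeta^{-1/4}$.

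*Proof.* See Appendix B. ∎

### C. Order Bounds

**Theorem 3.** Let $\kappa\ge3$. Below, positive margins refer to $L=\kappa$ unless stated otherwise, and "passes" means passes for some $L\in[3,\kappa]$.

1. For $J\ge2$ and $0<a\le1/450$, there is a vehicle (5) that admits margin $a^2/(3\kappa^3)$, while every passing multiplier has order at least $(450a)^{-J}/200$.
2. For every $L_1\in(1,3)$ there is $c_1>0$, depending only on $L_1$, such that the following holds. For each $J\ge2$, some vehicle (5) admits margin $c_1\kappa^{-3}$ and satisfies the circle criterion for $L=L_1$, while every passing multiplier has order at least $c_1e^{c_1J}$.
3. For every $\nu$, there is a vehicle (5) of order six that admits margin $c\kappa^{-3}$, while no multiplier of order $\nu$ with real poles passes.

*Proof.* In each case choose $a$ and $\delta$, then the frequencies from the corresponding item of Lemma 2, and finally $\eta$ from Lemma 1. For item 1, take $\delta=3a$. For item 2, fix $a\in((L_1-1)/2,1)$ and $\delta=3a/(1-a^2)$. For item 3, take a small absolute constant $a$, set $\delta=3a$, and choose $\zeta$ so that $c\zeta^{-1/4}>\nu$. ∎

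Thus searches whose order is polynomial in the plant order can lose an unbounded factor in the certified condition number. By item 3, no rule for selecting a real $\lambda$ yields an order bound in terms of $n$ and $\varepsilon$.

## V. Analysis: Upper Bound (Problem 2)

Write $g=\mathsf N/\mathsf D$ with coprime real polynomials, and consider

$$|\mathsf D(-\alpha+j\omega)|^2+L^2|\mathsf N(-\alpha+j\omega)|^2.\tag{7}$$

This is a real even polynomial in $\omega$ of degree at most $2n$, without real roots. In this section, $\omega_1,\dots,\omega_J$ denote the distinct positive real parts of its roots. Roots with nonzero real part occur in quadruples, so $J\le n/2$.

**Theorem 4.** Let Assumption 1 hold, let $\alpha\ge0$, and suppose that some multiplier has margin $\varepsilon\in(0,1)$. Then a multiplier of order at most

$$(C/\varepsilon)^{n/4+10}$$

has margin $\varepsilon/2$. The imaginary parts of its poles are integer combinations of $\omega_1,\dots,\omega_J$.

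*Proof.* See Appendix B. ∎

The proof treats $h$ as a mixture of delays. Each delay is replaced by a nonnegative wave packet of finite order that preserves its effect near $0$ and $\pm\omega_k$. At other frequencies, the replacement can change $M$ substantially. A correlation inequality shows that this change amounts to a local averaging of $M$, which nearly preserves (4). A small random sample of the packets then suffices.

**Corollary 5.** For $n\ge6$ and $0<\varepsilon\le c$,

$$(c/\varepsilon)^{n/4-1}\le\nu_*(n,\varepsilon)\le(C/\varepsilon)^{n/4+10}.$$

In particular, $\log\nu_*(n,\varepsilon)/(n\log(1/\varepsilon))\to1/4$ as $n\to\infty$ and $\varepsilon\to0$.

*Proof.* The upper bound is Theorem 4. For the lower bound, apply item 1 of Theorem 3 with $\kappa=3$, $a=9\sqrt\varepsilon$ and $J=\lfloor n/2\rfloor-1$. It gives $\nu_*\ge(c/\varepsilon)^{J/2}$, and $J/2\ge n/4-1$. ∎

**Remark 3.** Theorem 4 concerns the frequency-domain test (4). The multiplier it produces may be non-causal. We do not claim that it also meets the additional constraint $\mathcal X\succ0$ imposed in [1].

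## VI. Example

Take $\kappa=100$ and $a=1/4500$ in item 1 of Theorem 3. Every network of the resulting vehicles converges exponentially for every $f\in\mathcal S(1,100)$. A certificate for $\mathcal S(1,3)$ requires order at least $10^J/200$.

| Flexible modes $J$ | States per axis | Lower bound on $\nu$ |
|---|---|---|
| 4 | 10 | $50$ |
| 8 | 18 | $5\cdot10^5$ |
| 12 | 26 | $5\cdot10^9$ |

These entries evaluate the theorem and involve no simulation. The constants have not been optimized.

## VII. Conclusions

For linear time-invariant vehicles with identical decoupled axes, the worst-case multiplier order scales as $\varepsilon^{-n/4}$, up to absolute constants in the base and an additive constant in the exponent. No placement of the poles avoids this growth, and complex poles are necessary for any bound in $n$ and $\varepsilon$ alone. Upper bounds for coupled axes and parameter-varying vehicles are not treated here.

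## Appendix

### A. Supporting Lemmata

**Lemma 6.** Let $h\ge0$ be a nonzero kernel of order $\nu$, and let $\ell>0$. Then

$$h(t)\le\frac\nu\ell\int_{t-\ell}^{t+\ell}h\qquad(|t|\ge\ell).\tag{8}$$

Suppose further that $\Psi$ is bounded and continuous, that $\int h\Psi\ge0$, and that for some $b,b',\Lambda>0$:

- $\Psi\le0$ for $|t|\le\ell$, $\;\Psi\le-b$ for $\ell\le|t|\le2\ell$, and $\Psi\le b'$ everywhere;
- the set $\{\Psi>-b\}$ has measure at most $\Lambda$ in every interval of length $2\ell$.

Then $\nu\ge b\ell/((b+b')\Lambda)$.

*Proof.* By symmetry, take $t>0$. Extend $h|_{(0,\infty)}$ analytically to $\mathbb R$. Its translates span a space $V$ of dimension at most $\nu$. Choose an Auerbach basis $(f_i)$ of $V$ in $L^1[0,\ell]$. Thus $\|f_i\|_1=1$, and the coefficients of any $f\in V$ have modulus at most $\|f\|_1$.

Some $x_0\in[0,\ell]$ satisfies $\sum_i|f_i(x_0)|\le\nu/\ell$. Hence $|f(x_0)|\le(\nu/\ell)\|f\|_1$ for all $f\in V$. Taking $f=h(\cdot+t-x_0)$ proves (8).

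Let $I=\int_{|t|\ge\ell}h$, which is positive by analyticity, and let $B=\{|t|>2\ell:\Psi(t)>-b\}$. Integrating (8) over $B$ gives $\int_Bh\le\nu\Lambda I/\ell$. The claim follows from

$$0\le\int h\Psi\le(b+b')\int_Bh-bI.\qquad∎$$

**Lemma 7.** Let $0<\gamma\le1/8$, let $\omega_1,\dots,\omega_J$ be real with $J\ge0$, and put $d(\omega)=\operatorname{dist}(\omega,\{0,\pm\omega_1,\dots,\pm\omega_J\})$. There are even probability densities $\rho_\tau$, $\tau>0$, with Fourier transforms $\beta_\tau$, such that:

1. $\int s^2\rho_\tau(s)\,ds\le\tau^2$ and $1-\beta_\tau(\omega)\le2\gamma+\tau^2d(\omega)^2$.
2. For each $\omega$, the function $\tau\mapsto\beta_\tau(\omega)$ is positive, continuous and nonincreasing, with limit $1$ at $0$.
3. If $\tau\le\gamma|t|$, there is a probability density $q$ on the half-line containing $t$ with $\|q-\rho_\tau(\cdot-t)\|_1\le C\gamma$. Its order is at most $(t^2/\tau^2+2)\gamma^{-1}(C/\gamma)^{J/2}$, and the imaginary parts of its poles are integer combinations of the $\omega_k$.

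*Proof.* By Poisson summation,

$$\Theta_\gamma(x):=\sum_{l\in\mathbb Z}e^{-\gamma l^2}e^{jlx}=\sqrt{\pi/\gamma}\sum_{i\in\mathbb Z}e^{-(x-2\pi i)^2/(4\gamma)}.$$

Hence $0<\Theta_{\gamma/2}\le\sqrt2\,\Theta_\gamma$. With $\boldsymbol\omega=(\omega_1,\dots,\omega_J)$, put

$$\varphi(s)=\prod_k\Theta_\gamma(\omega_ks)=\sum_{l\in\mathbb Z^J}e^{-\gamma|l|^2}e^{j(l\cdot\boldsymbol\omega)s},\qquad w(s)=e^{-s^2/(2\tau^2)}.$$

Define $\rho_\tau=w\varphi^2/Z$, where $Z=\int w\varphi^2$. We repeatedly use that the Fourier transform $\hat w$ and the coefficients of $\varphi$ are nonnegative.

*Item 1.* Multiplying $\varphi$ by $\cos\omega_ks$ multiplies its $l$-th coefficient by $e^{-\gamma}\cosh(2\gamma l_k)\ge e^{-\gamma}$. Thus $\beta_\tau(\omega_k)\ge e^{-\gamma}$.

Likewise, multiplying $w$ by $\cos\xi s$ multiplies $\hat w(x)$ by $e^{-\tau^2\xi^2/2}\cosh(\tau^2x\xi)$. Thus

$$\beta_\tau(\xi)\ge e^{-\tau^2\xi^2/2}\qquad(\xi\in\mathbb R).\tag{9}$$

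Letting $\xi\to0$ bounds the second moment. The other bound follows from $1-\cos(x+y)\le2(1-\cos x)+2(1-\cos y)$.

*Item 2.* Positivity and the limit follow from (9). Splitting a double sum by parity gives

$$\Theta_\gamma(x+y)\Theta_\gamma(x-y)=E_0(x)E_0(y)+E_1(x)E_1(y),$$

where $E_i(x)=\sum_{l\equiv i\ (\mathrm{mod}\ 2)}e^{-\gamma l^2/2}e^{jlx}$ is real. Also $w(x+y)w(x-y)=w(x)^2w(y)^2$. Therefore $\rho_\tau(x+y)\rho_\tau(x-y)=\sum_if_i(x)f_i(y)$ for finitely many real functions $f_i$ with Gaussian decay.

Differentiation gives $\tau^3\partial_\tau\beta_\tau(\omega)=\operatorname{Cov}_{\rho_\tau}(\cos\omega s,s^2)$. With $s=x+y$ and $s'=x-y$, this covariance equals

$$\frac12\iint(\cos\omega s-\cos\omega s')(s^2-s'^2)\rho_\tau(s)\rho_\tau(s')\,ds\,ds'=-8\sum_i\Big(\int x\sin(\omega x)f_i(x)\,dx\Big)^2\le0.$$

*Item 3.* By reflection, take $t>0$. We truncate $\varphi$ and then replace $w$ by a kernel of finite order.

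Let $\varphi_R$ retain the terms of $\varphi$ with $|l|\le R$, where $\gamma R^2/2=J+\log(1/\gamma)$. Each omitted coefficient is at most $e^{-\gamma R^2/2}e^{-\gamma|l|^2/2}$. Since $\hat w\ge0$,

$$\int w(\varphi-\varphi_R)^2\le e^{-\gamma R^2}\int w(s)\prod_k\Theta_{\gamma/2}(\omega_ks)^2ds\le e^{-\gamma R^2}2^JZ\le\gamma^2Z.\tag{10}$$

Nonnegativity of $\hat w$ and of the coefficients also gives

$$\int w(s-x)\varphi_R(s)^2ds\le Z\qquad(x\in\mathbb R).\tag{11}$$

Put $v=\tau/t\le\gamma$ and $p=\lceil v^{-2}\rceil$. Let $\tilde w(s)=((1+s/t)e^{-s/t})^p$ for $s>-t$, and $\tilde w(s)=0$ otherwise. Write $s=\tau y$.

For $|y|\le v^{-1/3}$, Taylor's formula gives $\log\tilde w=-y^2/2+O(v(1+|y|^3))$. For $|y|>v^{-1/3}$, both $w$ and $\tilde w$ are at most $e^{-|y|/4}$, because $z-\log(1+z)\ge\min(z^2,|z|)/4$ for $z>-1$. In both ranges,

$$|\tilde w(s)-w(s)|\le\frac{Cv}{1+y^2}\le C\gamma\sum_{i\in\mathbb Z}\frac{w(s-i\tau)}{1+i^2}.$$

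Together with (10), (11) and Cauchy–Schwarz, this gives $\|\tilde w\varphi_R^2-w\varphi^2\|_1\le C\gamma Z$. Let $q$ be $\tilde w\varphi_R^2$, shifted by $t$ and normalized. It satisfies the $L^1$ bound.

For $s>0$, the function $q(s)$ is a real linear combination of the real and imaginary parts of $s^ie^{(-p/t+jl\cdot\boldsymbol\omega)s}$, with $0\le i\le p$ and $|l|\le2R$. The index set is symmetric, so the order is at most $p+1$ times its cardinality. That cardinality is at most

$$\sum_le^{\gamma(4R^2-|l|^2)/8}\le e^J\gamma^{-1}\big(1+\sqrt{8\pi/\gamma}\big)^J.$$

This proves the order bound. ∎

### B. Proofs

**Proof of Lemma 1.** In terms of $z=1/g_\eta(j\omega)$, we have $\Phi=U_L(z)$, where

$$U_L(z)=\frac{(z-L)(\bar z-1)}{|z|^2+L^2}.$$

This function is continuous on the Riemann sphere, with $U_L(\infty)=1$. By conjugate symmetry, it suffices to consider $\omega\ge0$. From (5), every sequence $(\eta,\omega)$ with $\eta\to0$ has a subsequence of one of three types:

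- (a) $(\omega-\omega_k)/\eta\to x\in\mathbb R$ for some $k$, and $z\to X-j\sigma_ka$ with $X=2+\sigma_kx$;
- (b) $\omega/\eta\to x\in\mathbb R$, and $z\to-jx$;
- (c) $z\to\infty$.

In case (a), the numerator of $U_L$ tends to

$$(X-L)(X-1)+a^2-j\sigma_ka(L-1).\tag{12}$$

In case (b), $\operatorname{Re}U_L\to(x^2+L)/(x^2+L^2)\ge1/L$.

*Item 1.* Apply Hurwitz's theorem to $1-g_\eta$ in the rescaled variables. The loop closed by $u=y$ has poles $j\omega_k+\eta(-a-j\sigma_k+o(1))$, their conjugates, and $\eta(-1+o(1))$. The remaining pole tends to $-1$. Thus the loop is stable for small $\eta$.

Let $\vartheta=\arctan(a/\kappa)$. By Kronecker's theorem, there is $t_*>0$ for which all $\omega_kt_*$ are arbitrarily close to $\sigma_k\vartheta$ modulo $2\pi$. Take $H=1$, and let $h$ be $\cos\vartheta$ times an Erlang density with mean $t_*$ and large order. Then $M(\omega_k)$ is arbitrarily close to $\sin^2\vartheta+j\sigma_k\sin\vartheta\cos\vartheta$. Moreover, $\operatorname{Re}M\ge M(0)=1-\cos\vartheta\ge\frac12\sin^2\vartheta$. This multiplier does not depend on $\eta$.

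In case (a), up to an arbitrarily small error that is uniform in $X$, the limit of $\operatorname{Re}[M\Phi]$ is

$$\sin^2\vartheta\,\frac{X^2-(\kappa+1)X+a^2+\kappa^2}{X^2+a^2+\kappa^2}\ge\frac{\sin^2\vartheta}{3}.$$

Here we used $\kappa\ge3$. In cases (b) and (c), the lower limit is at least $\sin^2\vartheta/(2\kappa)$. Both bounds strictly exceed $a^2/(3\kappa^3)$, which proves the claim for small $\eta$.

*Item 2.* If $L-1<2a$, the real part of (12) is positive for all $X$. Since $U_L(\infty)=1$, the limits of $\operatorname{Re}\Phi$ in all three cases have a common positive lower bound.

*Item 3.* At $\omega=\omega_k$ we have $X=2$. For $L\ge3$,

$$0<\frac{a(L-1)}{L-2-a^2}\le\frac{2a}{1-a^2}<\delta.$$

By (12), for small $\eta$ and uniformly in $L\in[3,\kappa]$, we have $\Phi(\omega_k)=-A_k-j\sigma_kB_k$ with $0<B_k\le\delta A_k$. Passing gives $A_k\operatorname{Re}M(\omega_k)\le B_k\sigma_k\operatorname{Im}M(\omega_k)$. Since $\operatorname{Re}M\ge0$, (6) follows. ∎

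**Proof of Lemma 2.** Condition (6) excludes $h=0$, so $\nu\ge1$. Let $J_k$ be the number of indices $i$ with $\sigma_i=\sigma_k$, and put $\mu_k=1/(J_k\omega_k)$. Then

$$\frac3{4J}\le\mu_k\le\frac3J,\qquad\sum_k\mu_k\omega_k=2,\qquad\sum_k\sigma_k\mu_k\omega_k=0.\tag{13}$$

Define

$$\Psi(t)=\sum_k\mu_k\big[\delta\sigma_k\sin\omega_kt-(1-\cos\omega_kt)\big].$$

We have $\operatorname{Im}M(\omega)=\int h(t)\sin\omega t\,dt$ and $\operatorname{Re}M(\omega)\ge\int h(t)(1-\cos\omega t)\,dt$. Hence (6) implies $\int h\Psi\ge0$.

Let $r(t)=\big(J^{-1}\sum_k|e^{j\omega_kt}-1|^2\big)^{1/2}$. This function is even, subadditive and 2-Lipschitz, and $r(t)\ge0.8|t|$ for $|t|\le1$. By (13),

$$\Psi\le3\delta r-\tfrac38r^2.\tag{14}$$

The linear terms of the sines cancel by (13). For $\delta\le1/150$, this gives

$$\Psi(t)\le\tfrac43\delta|t|^3-0.24\,t^2\le0\qquad(|t|\le1).\tag{15}$$

*Item 1.* Draw the $\omega_k$ independently and uniformly from $[1,2]$. They are almost surely linearly independent over $\mathbb Q$. For $t\ge1$, the density of $\omega_kt$ modulo $2\pi$ is at most $1$. Also $|e^{jx}-1|\ge2|x|/\pi$ on $[-\pi,\pi]$. Therefore, for $x>0$,

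$$\mathbb P(r(t)\le x)\le e^{J/2}\,\mathbb E\,e^{-Jr(t)^2/(2x^2)}\le\big(\pi\sqrt{e\pi/2}\;x\big)^J.$$

In particular, $\mathbb P(r(t)\le22\delta)\le(150\delta)^J$.

Put $T=\delta(150\delta)^{-J}/2$. The set $\{t\in[1,T+\delta]:r(t)\le22\delta\}$ has expected measure at most $\delta/2$. If $r(t_0)\le20\delta$ for some $t_0\in[1,T]$, this set contains $[t_0,t_0+\delta]$. We can therefore fix the frequencies so that $r>20\delta$ on $[1,T]$.

Let $t,t'\in\{r\le10\delta\}$ with $|t-t'|\le T$. Then $r(t-t')\le20\delta$, so $|t-t'|<1$, and hence $|t-t'|\le25\delta$. Thus $\{r\le10\delta\}$ has measure at most $25\delta$ in every interval of length $T$. Since it contains $0$, it has no point with $25\delta<|t|\le T$.

By (14), $\Psi\le6\delta^2$ everywhere and $\Psi\le-6\delta^2$ outside this set. If $T>50\delta$, use (15) and Lemma 6 with $\ell=T/2$, $b=b'=6\delta^2$ and $\Lambda=25\delta$. This gives

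$$\nu\ge\frac{T}{100\delta}=\frac{(150\delta)^{-J}}{200}.$$

If $T\le50\delta$, the same bound follows from $\nu\ge1$.

*Item 2.* Use the same random frequencies. Implicit constants may now depend on $\delta$. Put $A=9(1+\delta^2)$ and $\phi(t)=J^{-1}\sum_ke^{j\omega_kt}$. Then $|\mathbb E\phi(t)|\le2/|t|$.

The sine terms in $\Psi$ cancel in expectation, so $\mathbb E\Psi(t)\le-\mathbb E(1-\cos\omega_1t)$. This is at most $-ct^2$ for $|t|\le4$, and at most $-1/2$ for $|t|\ge4$.

Both $\Psi$ and $\phi$ are sums of independent terms whose values and $t$-derivatives are $O(1/J)$. On $|t|\le4$, the same holds for $\Psi(t)/t^2$, after replacing $\sin\omega_kt$ by $\sin\omega_kt-\omega_kt$ using (13). Apply Hoeffding's inequality and a union bound over a grid of sufficiently small constant spacing. For some $c'_\delta>0$, all large $J$ and $T=e^{c'_\delta J}$, the following hold together with positive probability:

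- $\Psi(t)\le0$ for $|t|\le4$;
- $\Psi(t)\le-1/4$ for $4\le|t|\le T$;
- $|\phi(t)|\le1/(8A)$ for $32A\le|t|\le T$.

Fix such frequencies. We bound the set $\{\Psi>-1/4\}$ by the Halász–Montgomery argument. Put $z_k=\mu_k(1-j\delta\sigma_k)$, so that $J\sum_k|z_k|^2\le A$. Since $\sum_k\mu_k\ge1$, each point of this set satisfies $\operatorname{Re}\sum_kz_ke^{j\omega_kt}\ge1/2$.

If $N$ such points $t_i$ have pairwise distances in $[32A,T]$, Cauchy–Schwarz gives

$$\frac{N^2}4\le A\sum_{i,i'}\phi(t_i-t_{i'})\le AN+\frac{N^2}8.$$

Hence $N\le8A$. By choosing a maximal separated subset, we see that the set has measure at most $512A^2$ in every interval of length $T$. Lemma 6 with $\ell=T/2$, $b=1/4$ and $b'=2\delta$ proves the claim for large $J$. Decreasing $c_\delta$ covers the remaining $J$.

*Item 3.* We have $|\sin(\omega_2t)/\omega_2-\sin t|\le2\zeta|t|$, so $\Psi\le2\delta\zeta|t|-(1-\cos t)$. Also, (14) gives $\Psi\le12\delta^2-\frac3{16}r^2$, and $r^2\ge1-\cos t$. Therefore

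$$\Psi(t)\le\chi(t)-\tfrac3{16}(1-\cos t),\qquad\chi(t)=\min(12\delta^2,\,2\delta\zeta|t|).$$

Let $B=\{|t|\ge1:\frac3{16}(1-\cos t)\le2\chi(t)\}$ and $I=\int_{|t|\ge1}h\chi>0$. From $\int h\Psi\ge0$ and (15), we get $\int_Bh\chi\ge I/2$.

For small $\delta$, the set $B$ is covered by intervals $B_i$ centered at $2\pi i$, $i\ne0$, of length at most $\min(1,C\delta,C\sqrt{\zeta|i|})$. Let $I_i=[2\pi i-\pi,2\pi i+\pi]$. Note that $\chi(t)$ changes by at most a constant factor when $|t|$ does.

If $h$ is monotone on $I_i$, then $\sup_{B_i}h\le\int_{I_i}h$. Hence $\int_{B_i}h\chi\le C\delta\int_{I_i}h\chi$.

A nonzero exponential polynomial of order $\nu$ with real exponents has at most $\nu-1$ real zeros, by Rolle's theorem. Applied to $h'$, this shows that $h$ fails to be monotone on at most $2\nu$ of the intervals $I_i$. For each of those, (8) with $\ell=|t|/2$ gives $\int_{B_i}h\chi\le C\nu\sqrt\zeta\,I$.

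Summing yields $1/2\le C\delta+C\nu^2\sqrt\zeta$. This proves the claim once $C\delta\le1/4$. ∎

**Proof of Theorem 4.** Normalize $H=1$ and write $M=1-F$. Let $\gamma=c\varepsilon$ with $c$ sufficiently small. Apply Lemma 7 to the frequencies defined by (7).

*Step 1: Regularity of $\Phi$.* The function $\Phi$ is rational in $\omega$, with denominator (7), and $|\Phi|\le2$ on $\mathbb R$. In the upper half-plane, the maximum principle gives

$$|\Phi(z)|\le2\prod_p\frac{|z-\bar p|}{|z-p|}.$$

Here $p$ runs over the at most $n$ roots of (7) in that half-plane, with multiplicity. The analogous bound holds in the lower half-plane.

For real $\omega$, every root satisfies $|\omega-p|=|\omega-\bar p|\ge d(\omega)$. Hence $|\Phi|\le2\big(\frac{4n+1}{4n-1}\big)^n\le4$ on the disc of radius $d(\omega)/(4n)$ about $\omega$. Cauchy's estimate gives

$$|\Phi'(\omega)|\le16n/d(\omega).\tag{16}$$

*Step 2: Replacing delays by packets.* Let $b=\gamma^3/n$, let $U$ be uniform on $(0,1)$, and define

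$$F_1(\omega)=\int h(t)e^{-\alpha|t|}e^{-j\omega t}\;\mathbb E\,\beta_{b|t|/U}(\omega)\,dt.$$

Fix $\omega$ with $d=d(\omega)>0$. By item 2 of Lemma 7, there is a random variable $V\in(0,\infty]$ with $\mathbb P(V>\tau)=\beta_\tau(\omega)$. Let $Y$ have density $(1-\cos y)/(\pi y^2)$, whose Fourier transform is $(1-|x|)_+$. Take $U,V,Y$ independent and set $\xi=bY/V$. Then

$$\mathbb E\,\beta_{b|t|/U}(\omega)=\mathbb P(U>b|t|/V)=\mathbb E\,(1-b|t|/V)_+=\mathbb E\,e^{-j\xi t}.$$

Consequently, $1-F_1(\omega)=\mathbb E\,M(\omega+\xi)$.

Item 1 of Lemma 7 gives $\mathbb P(V\le\sqrt\gamma/d)\le3\gamma$, and also $\mathbb P(|Y|>1/\gamma)\le2\gamma$. Outside these events, $|\xi|\le\gamma d/n$, so $|\Phi(\omega+\xi)-\Phi(\omega)|\le32\gamma$ by (16). Using (4) at $\omega+\xi$ and $|M|\le2$, we obtain

$$\operatorname{Re}[(1-F_1(\omega))\Phi(\omega)]\ge\varepsilon-2\,\mathbb E|\Phi(\omega+\xi)-\Phi(\omega)|\ge\varepsilon-C\gamma.\tag{17}$$

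By continuity, the final bound also holds where $d(\omega)=0$.

*Step 3: Packets of finite order.* Define a random kernel $q$ as follows. With probability $1-\int h$, set $q=0$. Otherwise, draw $t$ with density proportional to $h$, and draw $U$ independently. If $U<\gamma$, set $q=0$. If $U\ge\gamma$, take $q$ from item 3 of Lemma 7 with $\tau=b|t|/U\le\gamma|t|$.

Since $t^2/\tau^2\le n^2\gamma^{-6}$ and $J\le n/2$, the order of $q$ is at most $D=(C/\gamma)^{n/4+7}$. Put

$$Q(\omega)=\int q(s)e^{-\alpha|s|}e^{-j\omega s}ds.$$

For every $\alpha\ge0$, we have $|e^{-\alpha|t+x|}-e^{-\alpha|t|}|\le2|x|/|t|$. This is trivial for $|x|\ge|t|/2$, and follows from the mean value theorem otherwise. Items 1 and 3 of Lemma 7, together with $\mathbb P(U<\gamma)=\gamma$, now give

$$\sup_\omega|\mathbb E\,Q(\omega)-F_1(\omega)|\le C\gamma.\tag{18}$$

*Step 4: Sampling.* Take independent copies $q_1,\dots,q_S$, with transforms $Q_i$. With independent uniform signs $e_i$, symmetrization gives

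$$\mathbb E\sup_\omega\Big|\frac1S\sum_iQ_i-\mathbb E\,Q\Big|\le2\,\mathbb E\sup_\omega\Big|\frac1S\sum_ie_iQ_i\Big|.\tag{19}$$

Condition on the sample. The real and imaginary parts of $Q_i$ are rational functions of degree at most $2D$, with values in $[-1,1]$. Each is constant or takes every value at most $2D$ times. Thus $Q_i$ has total variation at most $8D$.

It follows that there is a set of at most $8D/\gamma+1$ frequencies such that every $\omega$ has a representative $\omega'$ in this set with $S^{-1}\sum_i|Q_i(\omega)-Q_i(\omega')|\le\gamma$. Hoeffding's inequality on this set bounds the right side of (19) by

$$2\gamma+C\sqrt{\log(D/\gamma)/S}.$$

Choose $S=\lceil\gamma^{-2}\log(D/\gamma)\rceil\le Cn\gamma^{-3}$. Then some sample has uniform error at most $C\gamma$.

For that sample, the kernel $S^{-1}\sum_iq_i$ is nonnegative and has integral at most $1$. Its order is at most $SD\le(C/\varepsilon)^{n/4+10}$, and its poles have the stated form. By (17) and (18), the resulting multiplier with $H=1$ has margin $\varepsilon-C\gamma\ge\varepsilon/2$. ∎
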